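\documentclass[envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb N}
\newcommand{\zed}{\mathbb Z}
\newcommand{\rat}{\mathbb Q}
\newcommand{\real}{\mathbb R}
\newcommand{\Freq}{\mathcal F}

\begin{document}
\pagestyle{plain}

\title{On Weighted Average Objectives\\ with Aperiodic Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A sequence of weights defines a payoff function for two-player games on finite graphs, namely the weighted average of the rewards along a play. We ask for which weights these games can be solved exactly, when the weights take finitely many positive rational values but need not be periodic.

If words occur in the weight sequence with uniform frequencies along arithmetic progressions, then both players have optimal strategies that use only a cyclic counter and boundedly many upcoming weights. The values of games are then, up to normalization, exactly the rational combinations of the frequencies. This yields algorithms for the Thue--Morse weights, the Fibonacci weights, and all weights generated by primitive substitutions. Among uniformly recurrent sequences whose frequencies exist, uniformity is also necessary for such strategies. For every normal sequence, on the other hand, it is undecidable whether the value of a game is positive.
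\end{abstract}

\section{Introduction}

In a quantitative game, two players move a token through a finite graph whose edges carry rewards, and a payoff function turns the resulting rewards $w_0w_1\dots$ into the amount that player~2 pays to player~1. For the mean-payoff function, memoryless strategies are optimal and the value is a computable rational number~\cite{EM79,ZP96}. Chatterjee, Doyen and Singh~\cite{CDS11} placed mean-payoff in the family of \emph{weighted averages}
\[
\phi_c(w)=\liminf_{n\to\infty}\frac{\sum_{i=0}^n c_i\, w_i}{\sum_{i=0}^n c_i},
\]
and asked which weight sequences $c$ give memoryless optimal strategies. For bounded weights with divergent sum, they showed that this happens only if $\phi_c$ agrees with mean-payoff on eventually periodic words.

We ask which of the other weighted averages can still be \emph{solved}. Periodic weights reduce to mean-payoff by a product with a counter. Aperiodic weights behave differently. Let $c=1221\,2112\dots$ be the Thue--Morse sequence, and let player~1 choose repeatedly between two cycles with rewards $1,0$ and $0,1$. Every eventually periodic play has payoff $1/2$, because $c$ is equidistributed along arithmetic progressions~\cite{Gel68}. Yet the value is $2/3$, because each pair $c_{2m}c_{2m+1}$ is $12$ or $21$. So no finite-memory strategy is even nearly optimal.\footnote{The example also shows that agreement with mean-payoff on eventually periodic words does not imply memoryless optimality. The theorem on bounded sequences in the arXiv version of~\cite{CDS11} is phrased as an equivalence, but only necessity holds.} An optimal player, however, needs only to look at the current weight.

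Call a strategy \emph{local} if its move at time $n$ depends only on the current state, on $n$ modulo a constant, and on a window $c_n\dots c_{n+k-1}$ of constant length. The constants may depend on the game. For weights with finitely many positive rational values, we prove the following. All frequencies are taken along arithmetic progressions.
\begin{enumerate}
\item If $c$ has uniform word frequencies, then both players have optimal local strategies in every game. The values of games are exactly the rational combinations of frequencies, divided by the mean weight. Comparing values with thresholds is Turing equivalent to finding the signs of such combinations.
\item If $c$ is uniformly recurrent and its frequencies exist but are not uniform, then in some game one of the players has no optimal local strategy.
\item If $c$ is normal, then it is undecidable whether a given game has positive value.
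\end{enumerate}

Thus Thue--Morse games have computable rational values, and Fibonacci games have computable values in $\rat(\sqrt5)$. By contrast, adding $1$ to each digit of $0.123456789101112\dots$ gives a single explicit weighted average for which games cannot be solved, although all its frequencies are known and rational.

Earlier work on time-dependent payoffs is mostly about the existence of long-run values. Renault~\cite{Ren13} treats weights of vanishing total variation. Bousch and Mairesse~\cite{BM06} prove an ergodic theorem for random products of uniformly topical maps, a class that contains the Bellman operators used below. Garnier and Ziliotto~\cite{GZ21} study games whose random payoffs are known in advance. Exact computation is known for one player in a random environment: Gaubert~\cite{Gau95} obtains it for max-plus automata that reach finitely many vectors modulo constants. We use this finiteness idea too. With two players, the main difficulty is that the vectors can be unbounded even in a strongly connected graph. To find subgames where they are bounded, we adapt to time-dependent operators a criterion that Lins~\cite[Theorem~3.1]{Lins21} proved for a single map (see also~\cite{AGH15}), and we combine it with an attractor recursion in the style of Zielonka~\cite{Zie98}. In the undecidability proof the weights spell out the run of a counter machine, as input words do for weighted automata in~\cite{ABK11}. Here, however, no player chooses the word, and its letters cannot enable or disable an edge. A qualitative relative of our decidability result is the decidability of the monadic theory of morphic words~\cite{CT02}.

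\section{Definitions}

\noindent{\bf Games.}
A \emph{game} consists of a finite graph $(Q,E)$ without dead ends, a partition of $Q$ into states of player~1 and states of player~2, a reward function $w:E\to\rat$, and an initial state. The owner of the current state chooses the next edge. A \emph{strategy} makes this choice as a function of the history.

Throughout, $c=(c_n)_{n\geq0}$ is a sequence whose set of values $A$ is a finite set of positive rationals. Player~1 maximizes $\phi_c$ and player~2 minimizes it. By Borel determinacy~\cite{Mar75} every game has a \emph{value}, and a strategy is \emph{optimal} if it guarantees the value. The \emph{threshold problem} for $c$ asks, given a game and $t\in\rat$, whether the value exceeds~$t$.

\smallskip\noindent{\bf Local sequences and frequencies.}
A sequence $(f_n)_{n \geq 0}$ is \emph{local} if, for some \emph{period} $p$ and \emph{window length} $k$, the term $f_n$ is a function of $n\bmod p$ and $c_n\dots c_{n+k-1}$. It is represented by the finite table of this function. A strategy is local if its move from state $q$ at time $n$ is $\sigma_n(q)$, where $(\sigma_n)$ is a local sequence of memoryless strategies. Local sequences of numbers are always rational-valued.

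We say that $c$ \emph{has frequencies} if every local sequence of numbers $f$ has a mean $M(f)=\lim_N\frac1N\sum_{n<N}f_n$. Equivalently, the occurrences of each word in each residue class have a density. The set $\Freq(c)$ of all means $M(f)$ is the rational span of these densities. The \emph{sign problem} for $c$ asks for the sign of $M(f)$, given the table of~$f$.

We write $\bar c=M(c)$. The \emph{gain} of an edge $e$ taken at time $n$ is $c_nw(e)$. If $c$ has frequencies, the payoff of a play is the lower limit of its average gain, divided by~$\bar c$.

\smallskip\noindent{\bf Classes of weights.}
A property holds for \emph{almost all} $n$ if it fails on a set of density zero. The sequence $c$ is \emph{uniform} if it has frequencies and, for every local $f$ and every $\varepsilon>0$, there is $L\geq1$ such that
\[
\Bigl|\sum_{i=n}^{n+L-1}f_i-L\,M(f)\Bigr|\leq\varepsilon L\quad\text{for almost all }n.
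\]
Cutting an interval into pieces of length $L$ then gives a constant $K$ such that
\begin{equation}\label{eq:unif}
\text{for every $\ell$, for almost all $n$,}\quad
\Bigl|\sum_{i=n}^{n+\ell-1}f_i-\ell\,M(f)\Bigr|\leq\varepsilon\ell+K .
\end{equation}

The sequence $c$ is \emph{normal} if $|A|\geq2$ and every word of length $k$ occurs in every residue class modulo $p$ with density $|A|^{-k}/p$. It is classical that the case $p=1$ implies the others~\cite[Chapter~4]{Bug12}. Champernowne's digit sequence is normal~\cite{Cha33}.

An infinite word is \emph{uniformly recurrent} if each of its factors recurs with bounded gaps. We recall a standard fact about such words.

\begin{lemma}\label{lem:ext}
Let $y$ be a uniformly recurrent word over a finite alphabet, and let $\psi$ be a morphism from finite words to a finite abelian group $\Lambda$. Then the word $(y_n,\psi(y_0\dots y_{n-1}))_{n\geq0}$ is uniformly recurrent.
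\end{lemma}

\begin{proof}
The orbit closure $\Omega$ of $y$ is minimal. The map $(x,g)\mapsto(x_1x_2\dots,\,g+\psi(x_0))$ on $\Omega\times\Lambda$ has a minimal set, which projects onto $\Omega$. Its translates by $\Lambda$ are minimal and cover $\Omega\times\Lambda$. So $(y,0)$ lies in a minimal set, and it returns to each of its neighborhoods with bounded gaps.
\qed
\end{proof}

\section{Weighted Average with Uniform Weights}

In this section we solve all games with uniform weights.

\begin{theorem}\label{thm:uniform}
Let $c$ be a uniform sequence with finitely many positive rational values.
\begin{enumerate}
\item In every game, both players have optimal local strategies.
\item The set of values of games is exactly $\{x/\bar c : x\in\Freq(c)\}$.
\item The threshold problem and the sign problem for $c$ are Turing equivalent. With an oracle for either, one can compute from a game optimal local strategies, and a local sequence $g$ such that the value is $M(g)/\bar c$.
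\end{enumerate}
\end{theorem}

We first construct the strategies, and then show that every mean arises from a game.

\subsection{Optimal strategies}

Fix a uniform sequence $c$ and a game. After scaling, the weights and rewards are integers. Let $W\geq1$ bound the absolute values of the gains.

A \emph{position} is a pair $(q,n)\in Q\times\nat$, and its successors are the pairs $(q',n+1)$ with $(q,q')\in E$. A set $H$ of positions has \emph{layers} $H_n=\{q:(q,n)\in H\}$. It is \emph{periodic} if the sequence of its layers is periodic. A \emph{subgame} is a periodic set $H$ in which every position has a successor in $H$. When playing in $H$, only moves inside $H$ are allowed. The \emph{width} of $H$ is $\max_n|H_n|$. A nonempty subgame has no empty layer.

Let $X\subseteq H$ be periodic. Player~1 \emph{secures $t$ on $X$ in $H$} if he has a local strategy in $H$ with two properties.
\begin{itemize}
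\item Paths from $X$ that are consistent with the strategy stay in $X$.
\item For every $\varepsilon>0$ there is $K$ such that, for every $\ell$ and almost all $n$, all these paths of length $\ell$ starting at time $n$ have total gain at least $(t-\varepsilon)\ell-K$.
\end{itemize}
For player~2 the total gain must be at most $(t+\varepsilon)\ell+K$. Cutting a play into segments of a large length $\ell$ shows that such a strategy of player~1 makes the lower limit of the average gain at least $t$, from every position of $X$. Likewise, such a strategy of player~2 makes the upper limit at most~$t$.

The Bellman operator $T_n:\real^{H_{n+1}}\to\real^{H_n}$ of a nonempty subgame $H$ is given by
\[
T_n(x)(q)=\max\{c_nw(q,q')+x(q') : (q,q')\in E,\ q'\in H_{n+1}\}
\]
if player~1 owns $q$, and by the minimum otherwise. Let $T_{n,m}=T_n\circ\dots\circ T_{m-1}$. Then $T_{n,m}(x)$ is the vector of values of the total-gain game from time $n$ to time $m$ with final payment $x$. We write $\|x\|=\max x-\min x$. The operators are monotone and commute with adding constants, so
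\begin{equation}\label{eq:nonexp}
\max(T_nx-T_ny)\leq\max(x-y)
\quad\text{and}\quad
\|T_nx-T_ny\|\leq\|x-y\|.
\end{equation}
Moreover $\|T_nx\|\leq\|x\|+2W$.

We call $H$ \emph{bounded} if there is $C$ such that, for every $\ell$, we have $\|T_{n,n+\ell}(0)\|\leq C$ for almost all $n$. Bounded subgames are solved by local potentials.

\begin{lemma}\label{lem:potential}
If $H$ is bounded, there are local sequences $g_n\in\rat$ and $\xi_n,\eta_n\in\rat^{H_n}$ such that, for almost all $n$,
\begin{equation}\label{eq:cert}
T_n(\xi_{n+1})\geq\xi_n+g_n\quad\text{and}\quad T_n(\eta_{n+1})\leq\eta_n+g_n .
\end{equation}
For any such sequences, both players secure $M(g)$ on $H$.
\end{lemma}

\begin{proof}
Let $p$ be a period of $H$ and let $b_n=(n\bmod p,c_n)$. Since $T_n$ depends only on $b_n$, every factor $u$ of $b$ defines a composed operator $T_u$. Call a nonempty factor \emph{typical} if it occurs with positive density. Nonempty factors of typical words are typical. Write $[x]=x-\min x$, and for typical $u$ put
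\[
S(u)=\{[T_{uu'}(0)] : uu'\text{ is typical}\},
\]
where $u'$ may be empty. This is a nonempty set of integer vectors with entries in $[0,C]$. For a letter $a$, we have
\[
S(ua)\subseteq S(u)\quad\text{and}\quad S(au)\subseteq\{[T_ax]:x\in S(u)\}
\]
whenever $ua$, respectively $au$, is typical.

For a finite set $S$ of vectors, let $\Delta(S)=\sum_{x,y\in S}\|x-y\|$. By~\eqref{eq:nonexp}, the natural number $\Delta(S(u))$ cannot increase when $u$ is extended on either side. Choose a typical $u_0$ that minimizes it. Uniformity, applied to the indicator of the occurrences of $u_0$, gives $k$ such that every typical word of length $k$ contains $u_0$. Hence all typical words of length at least $k$ attain the minimum.

Put $S_n=S(b_n\dots b_{n+k-1})$ when this word is typical. For almost all $n$ the word $u=b_n\dots b_{n+k}$ is typical; fix such an $n$. Distinct vectors with minimum $0$ are at positive distance. So the inclusion $S(u)\subseteq S_n$, between nonempty sets with the same $\Delta$, is an equality. With $\pi(x)=[T_nx]$ we get $S_n\subseteq\pi(S_{n+1})$, and therefore
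\[
\Delta(S_n)\leq\Delta(\pi(S_{n+1}))\leq\sum_{x,y\in S_{n+1}}\|\pi x-\pi y\|\leq\Delta(S_{n+1})=\Delta(S_n).
\]
It follows that $\pi$ is a distance-preserving bijection from $S_{n+1}$ onto $S_n$. Since $\|x-y\|=\max(x-y)+\max(y-x)$, the first inequality of~\eqref{eq:nonexp} is an equality on $S_{n+1}$. Writing $T_nx=\pi x+\gamma(x)$, this says that
\begin{equation}\label{eq:iso}
\max(\pi x-\pi y)+\gamma(x)-\gamma(y)=\max(x-y)\qquad(x,y\in S_{n+1}).
\end{equation}
Let $g_n$ be the average of $\gamma$ over $S_{n+1}$, and let $\mu_n(x)$ be the average of $\max(x-y)$ over $y\in S_n$. Averaging~\eqref{eq:iso} over $y$ gives $\mu_n(\pi x)+\gamma(x)-g_n=\mu_{n+1}(x)$, that is,
\[
T_n\bigl(x-\mu_{n+1}(x)\bigr)=\pi x-\mu_n(\pi x)+g_n\qquad(x\in S_{n+1}).
\]
Let $\xi_n$ and $\eta_n$ be the coordinatewise maximum and minimum of the vectors $x-\mu_n(x)$, $x\in S_n$. Monotonicity of $T_n$ gives~\eqref{eq:cert}. We set $g_n,\xi_n,\eta_n$ to zero where they are still undefined. The three sequences are local.

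For the last claim, let player~1 choose at $(q,n)$ a move that attains $T_n(\xi_{n+1})(q)$. This strategy is local. At each time $n$ where~\eqref{eq:cert} holds, every consistent move from $q$ to $q'$ gains at least $g_n+\xi_n(q)-\xi_{n+1}(q')$. The vectors $\xi_n$ are bounded, so summing and using~\eqref{eq:unif} shows that he secures $M(g)$. Player~2 uses $\eta$ in the same way.
\qed
\end{proof}

We next give a criterion for boundedness. Let $R_n$ and $R_{n,m}$ be the operators $T_n$ and $T_{n,m}$ with all gains replaced by zero. They only take maxima and minima of coordinates. Hence they commute with nondecreasing functions applied coordinatewise, and they are determined by their action on $0$--$1$ vectors. If $p_0$ is a period of $H$, the powers of $R_{0,p_0}$ therefore form a finite semigroup, and one of them is idempotent. So we can compute a period $p$ of $H$ such that $R=R_{0,p}$ satisfies $R\circ R=R$.

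With this $p$ fixed, a \emph{split} of $H$ is a partition $(X,Y)$ of $H$ into nonempty sets of period $p$ such that $R_n(\mathbf 1_{X_{n+1}})=\mathbf 1_{X_n}$ for all $n$. This means that player~1 can keep the play in $X$ and player~2 can keep it in $Y$. In particular, player~2 has no move out of $X$ and player~1 has no move out of $Y$. There are finitely many splits, and their parts are subgames of smaller width than~$H$.

\begin{lemma}\label{lem:split}
Suppose that for every split $(X,Y)$ of $H$ there are $\alpha<\beta$ such that player~2 secures $\alpha$ on $X$ in the subgame $X$, and player~1 secures $\beta$ on $Y$ in the subgame $Y$. Then $H$ is bounded.
\end{lemma}

\begin{proof}
Let $T^X$ and $T^Y$ denote the operators of the two subgames. By the hypothesis, there is a multiple $L$ of $p$ such that, for every split and almost all $n$,
\begin{equation}\label{eq:drift}
\max T^X_{n,n+L}(0)\leq\min T^Y_{n,n+L}(0)-2pW .
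\end{equation}
Call $n$ \emph{good} if it is a multiple of $p$ and~\eqref{eq:drift} holds for all splits. We claim that for good $n$ and every vector $x$,
\begin{equation}\label{eq:contract}
\|T_{n,n+L+p}(x)\|\leq\max(\|x\|,\ 6LW+2pW).
\end{equation}
Put $y=R(x)$. Then $\|y\|\leq\|x\|$ and $R(y)=y$, and $T_{n+L,n+L+p}(x)$ differs from $y$ by at most $pW$ in each coordinate. It is therefore enough to show that
\[
\|T_{n,n+L}(y)\|\leq\max(\|y\|-2pW,\ 6LW).
\]
This is clear if $\|y\|\leq4LW$. Otherwise let $\theta=(\max y+\min y)/2$. Since $R(y)=y$, there are vectors $y_i$, periodic in $i$ with period $p$, such that $y_0=y$ and $y_i=R_i(y_{i+1})$. The set $X=\{(q,i) \in H:y_i(q)>\theta\}$ and its complement $Y$ form a split.

In the game from time $n$ to time $n+L$, let player~2 play optimally for $T^X_{n,n+L}(0)$ while the play is in $X$, and keep it in $Y$ once it is there. A play that ends in $X$ has stayed in $X$, so it yields at most $\max y+\max T^X_{n,n+L}(0)$, final payment included. A play that ends in $Y$ yields at most $\theta+LW\leq\max y-LW$, which is no larger. With the symmetric argument for player~1, we obtain
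\begin{align*}
\max T_{n,n+L}(y)&\leq\max y+\max T^X_{n,n+L}(0),\\
\min T_{n,n+L}(y)&\geq\min y+\min T^Y_{n,n+L}(0).
\end{align*}
Subtracting and using~\eqref{eq:drift} proves the claim.

Now fix $\ell$. For almost all $n$, every multiple of $p$ in $[n,n+\ell)$ is good. Cut this interval at the multiples of $L+p$. Inequality~\eqref{eq:contract} applies to the complete pieces. There are at most two incomplete pieces, and each increases $\|\cdot\|$ by at most $2(L+p)W$. Hence $\|T_{n,n+\ell}(0)\|\leq(10L+6p)W$.
\qed
\end{proof}

When the criterion fails, the offending split allows a recursion.

\begin{lemma}\label{lem:induction}
For every subgame $H$ there is a function $v_H:H\to\Freq(c)$, periodic in time, such that for every real $t$, player~1 secures $t$ on $\{v_H\geq t\}$ and player~2 secures $t$ on $\{v_H\leq t\}$ in $H$. With an oracle for the sign problem, one can compute $v_H$, with values given as means of local sequences, and the strategies for each value $t$ of $v_H$.
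\end{lemma}

\begin{proof}
We use induction on the width. The empty subgame is trivial. For each split $(X,Y)$ of a nonempty $H$, put $\alpha=\max v_X$ and $\beta=\min v_Y$.

Suppose first that $\alpha<\beta$ for every split, which includes the case where there is no split. By Lemmas~\ref{lem:split} and~\ref{lem:potential}, we can take $v_H$ constant and equal to $M(g)$.

Otherwise fix a split with $\alpha\geq\beta$, and let $X'=\{v_X=\alpha\}$. Player~1 secures $\alpha$ on $X'$ in $X$, and hence in $H$, because player~2 cannot leave $X$. In particular $X'$ meets every layer. Let $U$ be the set of positions of $H$ from which player~1 can force a visit to $X'$. This attractor can be computed with time taken modulo a common period of $H$ and $X'$. So $U$ is periodic, and a local strategy reaches $X'$ from $U$ in a bounded number of steps without leaving $U$. The set $H'=H\setminus U$ is a subgame of smaller width, and player~1 has no move out of it. Let $v^+$ be $v_{H'}$ on $H'$ and $+\infty$ on $U$. In $H$ we have:
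\begin{itemize}
\item[(a)] for every $t$, player~2 secures $t$ on $\{v^+\leq t\}$;
\item[(b)] for every $t\leq\alpha$, player~1 secures $t$ on $\{v^+\geq t\}$.
\end{itemize}
For (a), player~2 uses her strategy from $H'$. For (b), player~1 combines his strategy from $H'$, the attractor strategy, and his strategy on $X'$. A consistent path has at most three pieces: one in $H'$, one of bounded length in $U\setminus X'$, and one in $X'$. The estimates for the pieces add up. For a fixed total length there are finitely many offsets and lengths of pieces, so the exceptional starting times still have density zero.

The symmetric construction from $\{v_Y=\beta\}$ gives $v^-:H\to\Freq(c)\cup\{-\infty\}$ such that:
\begin{itemize}
\item[(c)] for every $t$, player~1 secures $t$ on $\{v^-\geq t\}$;
\item[(d)] for every $t\geq\beta$, player~2 secures $t$ on $\{v^-\leq t\}$.
\end{itemize}
Playing the strategies of (a) and (c) against each other shows that $v^-\leq v^+$. Define
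\[
v_H=\max(v^-,\min(\alpha,v^+)).
\]
The set $\{v_H\geq t\}$ equals $\{v^+\geq t\}$ if $t\leq\alpha$, and $\{v^-\geq t\}$ if $t>\alpha$, so (b) or (c) applies. The set $\{v_H\leq t\}$ equals $\{v^+\leq t\}$ if $t<\alpha$, and $\{v^-\leq t\}$ if $t\geq\alpha$. Since $\alpha\geq\beta$, (a) or (d) applies.

The recursion is effective, since the oracle compares means. In the first case we enumerate tables for $g,\xi,\eta$ until~\eqref{eq:cert} holds for almost all $n$. The indicator of the times where~\eqref{eq:cert} fails is local, so the oracle tells whether its mean is zero. The search ends by Lemma~\ref{lem:potential}.
\qed
\end{proof}

\subsection{Values}

A gain is linear in the current weight, but by alternating choices the players can evaluate nonlinear functions of several weights. The next two lemmas do not need uniformity.

We view words in $A^p$ as vectors. A function $h:A^p\to\rat$ is \emph{homogeneous} if $h(u')=r\,h(u)$ whenever $u'=ru$ for a scalar $r$. A word is \emph{full} if it contains both $\min A$ and $\max A$, and $\chi$ denotes the indicator of full words. A full word is proportional to no other word in $A^p$. So every function that vanishes outside the full words is homogeneous. We use a finite form of the max--min representation of piecewise linear functions~\cite{Ovc02}.

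\begin{lemma}\label{lem:maxmin}
For every homogeneous $h$ one can compute finitely many rational linear forms $\lambda_{ab}$ such that $h=\max_a\min_b\lambda_{ab}$ on $A^p$.
\end{lemma}

\begin{proof}
For $a,b\in A^p$, choose $\lambda_{ab}$ equal to $h$ at both $a$ and $b$. Homogeneity makes this possible when $a$ and $b$ are proportional. For $u\in A^p$ we have $\min_b\lambda_{ab}(u)\leq\lambda_{au}(u)=h(u)$, with equality when $a=u$.
\qed
\end{proof}

Let $p\geq2$, and call $u_m=c_{mp}\dots c_{mp+p-1}$ the $m$th \emph{block}. A \emph{system} on a finite set $I$ is a family of maps $\Phi_u:\real^I\to\real^I$, for $u\in A^p$, of the following kind. Each coordinate $\Phi_u(x)(i)$ is given by one expression, the same for all $u$, built with $\max$ and $\min$ from terms $x(j)+h(u)$ with $h$ homogeneous.

\begin{lemma}\label{lem:system}
From a system and $i_0\in I$ one can compute a game with the following property. If $c$ has frequencies, and if vectors $x_m$ satisfy $x_m=\Phi_{u_m}(x_{m+1})$ for all $m$ and $\|x_m\|=o(m)$, then the value of the game is
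\[
\liminf_{m\to\infty}\frac{-x_m(i_0)}{mp\,\bar c}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:maxmin} and distributivity, we can write
\[
\Phi_u(x)(i)=\max_a\min_b\bigl(x(j_{iab})+\lambda_{iab}(u)\bigr)
\]
with linear forms $\lambda_{iab}$. The game is played in rounds $m\geq1$, each prepared one block in advance. Round $m$ has an index $i_m$, with $i_1=i_0$. In the first two moves of block $m-1$, player~1 picks $a$ and then player~2 picks $b$. This sets $i_{m+1}=j_{i_mab}$, and the $p$ edges taken in block $m$ carry as rewards the coefficients of $\lambda_{i_mab}$. Block $0$ has zero rewards. A finite graph suffices: a state stores the time modulo $p$, the form being paid, and the index and choices of the round being prepared.

By picking a maximizing $a$ for $x=x_{m+1}$ and $u=u_m$, player~1 makes the gain of block $m$ at least $x_m(i_m)-x_{m+1}(i_{m+1})$. By picking a minimizing $b$, player~2 makes it at most this amount. Over the blocks $1,\dots,m-1$ these amounts add up to $x_1(i_0)-x_m(i_m)=-x_m(i_0)+o(m)$.
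\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:uniform}]
Apply Lemma~\ref{lem:induction} to $H=Q\times\nat$ and $t=v_H(q_0,0)$, where $q_0$ is the initial state. The value is $t/\bar c$, and the two local strategies are optimal. With a sign oracle we can compute these strategies and a local $g$ with $t=M(g)$. The value exceeds a rational $t'$ if and only if $M(g-t'c)>0$.

It remains to compute, from a local $f$, a game of value $M(f)/\bar c$. Applied to $f$ and $-f$, this also reduces the sign problem to the threshold problem. Changing $c$ on a set of density zero affects neither payoffs, nor means, nor uniformity. So we may assume that every letter of $A$ has positive density. By uniformity there is then a constant $k_0$ such that $c_n\dots c_{n+k_0-1}$ is full for almost all $n$.

Let $p\geq2$ be a multiple of the period of $f$ that is at least $k_0$ and at least the window length of $f$. The sum of $f$ over block $m$ is a function $f^*(u_m,u_{m+1})$ of two blocks. Put $K=2\max|f^*|$ and $I=A^p$, and define the system
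\[
\Phi_u(x)(s')=\max_{s\in I}\Bigl(x(s)+\chi(u)\bigl(f^*(u,s)-K\,\mathbf 1_{s'\neq u}\bigr)\Bigr).
\]
The vectors $x_m(s)=z_m-K\chi(u_m)\mathbf 1_{s\neq u_m}$ satisfy $x_m=\Phi_{u_m}(x_{m+1})$ if we set $z_0=0$ and
\[
z_m-z_{m+1}=\max_{s\in I}\bigl(\chi(u_m)f^*(u_m,s)-K\chi(u_{m+1})\mathbf 1_{s\neq u_{m+1}}\bigr).
\]
These differences are bounded. They equal $f^*(u_m,u_{m+1})$ when both blocks are full, which holds for almost all $m$. Hence $-z_m/m\to pM(f)$. Since $\|x_m\|\leq K$, Lemma~\ref{lem:system} gives the required game.
\qed
\end{proof}

The theorem applies to two classical families. Recall that a substitution is \emph{primitive} if some power of it maps each letter to a word that contains all letters. Its \emph{Perron eigenvalue} is the spectral radius of its letter-count matrix.

\begin{corollary}
\begin{enumerate}
\item Let $c$ be obtained by assigning positive rationals to the letters of an infinite fixed point of a primitive substitution with Perron eigenvalue $\rho>1$. Then $c$ is uniform, the value of a game is a computable element of $\rat(\rho)$, and the threshold problem is decidable.
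\item Let $\theta>1$ be irrational and $c_n=\lfloor(n+1)\theta\rfloor-\lfloor n\theta\rfloor$. Then $c$ is uniform and the set of values of games is $\rat+\rat\theta^{-1}$. The threshold problem is decidable if and only if $\theta$ is computable.
\end{enumerate}
\end{corollary}

\begin{proof}
1. We use the following facts~\cite[Chapter~5]{Que10}. A fixed point of a primitive substitution is uniformly recurrent. Its factors have frequencies, with convergence uniform in the starting position. The frequencies of the factors of length $k$ form the normalized Perron eigenvector of a computable primitive integer matrix, whose Perron eigenvalue is that of the substitution.

To account for residues modulo $p$, let $y=\zeta(y)$ be the fixed point, $B$ the matrix of $\zeta$, and $\psi(u)$ the vector of letter counts of $u$ modulo $p$. The letter $\tilde y_n=(y_n,\psi(y_0\dots y_{n-1}))$ determines $c_n$ and $n\bmod p$. The word $\tilde y$ is fixed by the substitution
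\[
(a,v)\mapsto(a_1,Bv)\,(a_2,Bv+\psi(a_1))\cdots(a_r,Bv+\psi(a_1\dots a_{r-1})),
\]
where $\zeta(a)=a_1\dots a_r$. Restrict it to the letters of $\tilde y$, which are those reachable from $\tilde y_0$. The iterated images of a letter are factors of $\tilde y$ whose lengths grow at rate $\rho$. By Lemma~\ref{lem:ext} they eventually contain all letters. So this substitution is primitive with Perron eigenvalue $\rho$. The facts above now show that $c$ is uniform and that all means are computable elements of $\rat(\rho)$.

2. The word $c_n\dots c_{n+k-1}$ is determined by the arc that contains $n\theta$ when the circle $\real/\zed$ is cut at $0,-\theta,\dots,-k\theta$. The arcs have lengths in $\zed+\zed\theta$. The rotation by $p\theta$ is equidistributed, uniformly in the starting point. So $c$ is uniform, $\bar c=\theta$, and $\Freq(c)=\rat+\rat\theta$. If $\theta$ is computable then, since it is irrational, we can compute the arcs and the sign of any element of $\rat+\rat\theta$. Conversely, the signs of $M(c-t)$ for $t\in\rat$ compute $\theta$.
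\qed
\end{proof}

For the Thue--Morse substitution $\rho=2$, and for the Fibonacci substitution $\rho=(1+\sqrt5)/2$.

\section{Weighted Average with Non-Uniform Weights}

We now show that the mere existence of frequencies gives neither local strategies nor an algorithm.

\subsection{Uniformly recurrent sequence}

A uniformly recurrent sequence can have frequencies without being uniform. This is the case for almost every point, under an ergodic measure, of a minimal subshift that is not uniquely ergodic~\cite{Oxt52}. Games detect the difference.

\begin{theorem}\label{thm:char}
Let $c$ be a uniformly recurrent sequence with finitely many positive rational values, and assume that $c$ has frequencies. Both players have optimal local strategies in every game if and only if $c$ is uniform.
\end{theorem}

\begin{proof}
One direction is in Theorem~\ref{thm:uniform}. Suppose that $c$ is not uniform, as witnessed by a local sequence $g$ with window length $k$. After possibly negating $g$, and subtracting a rational constant, there is $\delta>0$ such that $M(g)<-\delta$ while $g$ has average greater than $\delta$ on arbitrarily long intervals.

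Choose a multiple $p>k+3$ of the period of $g$ such that $(k+2)\max|g|<p\delta/2$ and every factor of $c$ of length $p-3$ is full. Let $h_m$ be the sum of those $g_n$ whose windows lie within the last $p-3$ positions of block $m$. This omits $k+2$ terms of the block. Hence $(h_m)$ has negative mean, and its sums over intervals are unbounded from above. Also, $h_m$ is the value of a homogeneous function $h$ at the last $p-3$ weights of the block.

The game has two main states $s_1$ and $s_2$, where $s_i$ belongs to player~$i$, and it starts in $s_1$. At the beginning of each block, the owner of the current main state either \emph{passes} or \emph{holds}. Passing leads to the other main state along $p$ edges of reward $0$. Holding takes one edge of reward $0$, after which player~1 picks $a$ and player~2 picks $b$, also with reward $0$. The play then returns to the same main state along $p-3$ edges that carry the coefficients of $\lambda_{ab}$. The forms $\lambda_{ab}$ come from Lemma~\ref{lem:maxmin}, applied to $h$ at $s_1$ and to $-h$ at $s_2$.

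Define the \emph{nominal gain} of block $m$ as $0$ for a pass, $h_m$ for a hold at $s_1$, and $-h_m$ for a hold at $s_2$. Player~1 can ensure that actual gains are at least the nominal ones, and player~2 that they are at most the nominal ones.

Fix a local strategy of player~1, and let $P$ be the set of blocks in which it passes at $s_1$. We construct a reply that makes the upper limit of the average gain negative. If $P$ is empty, the play holds at $s_1$ forever, and we are done because $(h_m)$ has negative mean.

Suppose that $P$ is not empty. By Lemma~\ref{lem:ext}, applied to length modulo $p$, the sequence of blocks is uniformly recurrent. So there is $d$ such that any $d$ consecutive blocks include one in $P$. From either main state, player~2 can then \emph{steer} the play to a main state of her choice in exactly $d+1$ blocks. She holds at every opportunity during the first $d$ blocks, which brings the play to $s_2$, and then she holds or passes. The nominal gain of steering is at most $B=(d+1)\max|h|$.

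Choose a word $y$ of consecutive blocks on which the sum of $(h_m)$ is at least $2B+1$. It recurs with bounded gaps. So the sequence of blocks can be cut into phases of bounded length, each consisting of $d+1$ blocks, an interval $J$, another $d+1$ blocks, and an occurrence of $y$. Suppose that during $J$ player~2 passes exactly in the blocks of $P$. Then the two plays through $J$ that start in $s_1$ and in $s_2$ are always in opposite main states, and their nominal gains are opposite. In each phase, player~2 steers to the start of one of these plays with nominal gain at most $0$, and follows it. She then steers to $s_2$ and holds throughout $y$. The phase gains at most $B+0+B-(2B+1)=-1$, as required.

Symmetrically, every local strategy of player~2 has a reply that makes the lower limit of the average gain positive. (If she never passes, player~1 passes once.) An optimal local strategy of player~1 would thus make the value negative, and one of player~2 would make it positive. They cannot both exist.
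\qed
\end{proof}

\subsection{Normal sequence}

For a normal sequence, $M(f)$ is the average of the entries in the table of $f$, so the sign problem is trivial. Nevertheless games cannot be solved.

\begin{theorem}\label{thm:normal}
Let $A$ be a finite set of at least two positive rationals. From a two-counter machine one can compute a game such that, for every normal sequence $c$ over $A$, the value is positive if the machine halts and is zero otherwise. In particular, the threshold problem is undecidable for every such $c$.
\end{theorem}

Our machines have a finite set $\Gamma$ of states, with distinct initial and halting states $s_0$ and $s_h$, and counters $k=(k_1,k_2)$ that start at zero. There are four \emph{instructions} $d\in\{(\pm1,0),(0,\pm1)\}$, which act by $k_j\mapsto\max(k_j+d_j,0)$. For each $s\neq s_h$ and each outcome of the two zero tests, one \emph{rule} gives an instruction and a next state. We assume that a machine empties its counters before it halts. The halting problem for these machines is undecidable~\cite{Min67}.

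Take $p=4$. There are at least $14$ full words in $A^4$. Label four of them with the four instructions and all the others with the symbol $\#$. Words that are not full are \emph{idle}.

We define a \emph{checker} with configurations $(s,k)\in(\Gamma\cup\{\bot\})\times\nat^2$. It acts on one block as follows.
\begin{itemize}
\item An idle block changes nothing.
\item An instruction $d$ is applied to the counters. If the rule for the old configuration has instruction $d$, the checker moves to the next state of that rule. Otherwise, or if there is no rule, it moves to $\bot$.
\item On $\#$, the checker \emph{scores} if $s=s_h$. In all cases each positive counter is decreased by one. The new state is $s_0$ if both counters are now zero, and $\bot$ otherwise.
\end{itemize}
A configuration is \emph{sound} if $s=\bot$ or it occurs in the run of the machine. Every step preserves soundness. A sound configuration can score only if the machine halts, and its counters are then zero.

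The \emph{code of $(s,k)$ at level $z$} is the vector with coordinates
\[
Z=z,\qquad P_j=z+k_j,\qquad N_j=z-k_j,\qquad
X_{s'}=\begin{cases}z&\text{if }s'=s,\\ z-1&\text{otherwise,}\end{cases}
\]
for $j=1,2$ and $s'\in\Gamma$. Storing each counter with both signs makes both outcomes of a zero test monotone.

\begin{lemma}\label{lem:checker}
One can compute a system $\Phi$ such that $\Phi_u$ maps the code of a sound configuration at level $z$ to the code of its successor under $u$. The new level is $z+1$ if the checker scores, and $z$ otherwise.
\end{lemma}

\begin{proof}
We first give a map $\Psi_a$ for each label $a$. For an instruction $d$, let
\begin{gather*}
Z'=Z,\qquad P_j'=\max(P_j+d_j,Z),\qquad N_j'=\min(N_j-d_j,Z),\\
X'_{s'}=\max\bigl(Z-1,\ \max\min(X_s,t_1,t_2)\bigr).
\end{gather*}
The inner maximum ranges over the rules with instruction $d$ and next state $s'$, and is omitted if there are none. Here $s$ is the source state of the rule. The term $t_j$ is $N_j$ if the rule requires $k_j=0$, and $P_j-1$ if it requires $k_j>0$. On a code, $t_j\geq z$ if the requirement holds and $t_j\leq z-1$ if it does not. So the new vector is the correct code.

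For the label $\#$, let
\begin{gather*}
Z'=\max(Z,X_{s_h}+1),\qquad P_j'=\max(P_j-1,Z'),\qquad N_j'=\min(N_j+1,Z'),\\
X'_{s_0}=\max\bigl(Z'-1,\min(N_1',N_2')\bigr),\qquad X'_s=Z'-1\quad(s\neq s_0).
\end{gather*}
If the checker does not score, then $Z'=z$, and these formulas decrease the counters and test them for zero. If it scores, then $k=0$ by soundness, and $Z'=P_j'=N_j'=X'_{s_0}=z+1$. In both cases the new vector is the correct code.

After substituting the primed variables, each $\Psi_a$ is built with $\max$ and $\min$ from terms $x(j)+\kappa$ with integer constants $\kappa$. Let $\Psi_{a,u}$ be obtained by replacing each $\kappa$ by $\kappa\chi(u)$. Let $h_a(u)$ be $2$ if $u$ has label $a$, and $-2\chi(u)$ otherwise. Then
\[
\Phi_u(x)(i)=\max\Bigl(x(i)-2\chi(u),\ \max_a\min\bigl(\Psi_{a,u}(x)(i),\,x(i)+h_a(u)\bigr)\Bigr)
\]
is a system. If $u$ is idle, $\Phi_u$ is the identity. Suppose that $u$ has label $a$ and $x$ is the code of a sound configuration. Then $|\Psi_a(x)(i)-x(i)|\leq2$. So the term for $a$ equals $\Psi_a(x)(i)$, while all other terms are at most $x(i)-2$. Hence $\Phi_u(x)=\Psi_a(x)$.
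\qed
\end{proof}

The recursion in Lemma~\ref{lem:system} runs backward in time. We therefore need a run of the checker that comes from the infinite future and has small counters.

\begin{lemma}\label{lem:run}
Let $c$ be normal. There are sound configurations $(C_m)_{m\geq0}$ with counters $o(m)$ such that $C_m$ is the successor of $C_{m+1}$ under the block $u_m$. If the machine halts, the blocks at which this run scores have positive lower density.
\end{lemma}

\begin{proof}
Let $f_m$ be $1$, $-1$ or $0$ according to whether $u_m$ is labeled by an instruction, is labeled by $\#$, or is idle. By normality the values $1$ and $-1$ have densities $\alpha$ and $\beta$ with $0<\alpha<\beta$. Put
\[
D_m=\sup_{\ell\geq0}\,(f_m+\dots+f_{m+\ell-1}).
\]
Since $\sum_{i<m}f_i=-(\beta-\alpha)m+o(m)$, the numbers $D_m$ are finite and $D_m=o(m)$. They satisfy $D_m=\max(D_{m+1}+f_m,0)$.

Start the checker in $(\bot,0)$ at index $N$ and let it read $u_{N-1},\dots,u_0$. By induction, both counters at index $m$ are at most $D_m$. So only finitely many configurations occur at index $m$ as $N$ varies. K\"onig's lemma gives an infinite sound run $(C_m)$ with the same bounds.

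Let $Y=\{m:f_m=-1,\ D_{m+1}=0\}$. For $m\in Y$ we have $C_m=(s_0,0)$. Summing the identity $D_m-D_{m+1}=f_m+\mathbf 1_Y(m)$ shows that $Y$ has density $\beta-\alpha$. The set $Y$ is contained in
\[
Y_L=\{m:f_m=-1\text{ and }f_{m+1}+\dots+f_{m+\ell}\leq0\text{ for all }\ell\leq L\}.
\]
Consider the random walk from $0$ whose independent steps are $1,-1,0$ with probabilities $\alpha,\beta,1-\alpha-\beta$. By normality, the density of $Y_L$ is $\beta$ times the probability that this walk avoids $1$ for $L$ steps. By the gambler's ruin formula, this density tends to $\beta(1-\alpha/\beta)=\beta-\alpha$. So the density of $Y_L\setminus Y$ tends to zero.

Suppose that the machine halts after executing the instructions $d^1,\dots,d^r$. Let $V$ be the set of $m>r$ such that the blocks $u_{m-1},\dots,u_{m-r},u_{m-r-1}$ have labels $d^1,\dots,d^r,\#$. It has a density $\delta>0$. Membership in $V$ and membership in $Y_L$ depend on disjoint finite sets of blocks. By normality, the density of $V\cap Y_L$ is the product of the two densities. Letting $L\to\infty$, we find that $V\cap Y$ has density $\delta(\beta-\alpha)>0$. For each $m\in V\cap Y$, the checker follows the whole run of the machine from $C_m=(s_0,0)$, and it scores at block $m-r-1$.
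\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:normal}]
Apply Lemma~\ref{lem:system} to the system of Lemma~\ref{lem:checker} and the coordinate $Z$. The resulting game depends only on $A$ and the machine. Take the run of Lemma~\ref{lem:run}, let $\nu_m$ be the number of scoring blocks with index less than $m$, and let $x_m$ be the code of $C_m$ at level $-\nu_m$. Then $x_m=\Phi_{u_m}(x_{m+1})$ and $\|x_m\|=o(m)$. So the value is $\liminf_m\nu_m/(4m\bar c)$. If the machine halts, this is positive by Lemma~\ref{lem:run}. Otherwise no sound configuration scores, and the value is zero.
\qed
\end{proof}

\smallskip\noindent{\em Open questions.}
Our results do not settle the threshold problem for sequences that are neither uniform nor normal. A natural test case is the sequence that gives weight $2$ to the squarefree integers and weight $1$ to the others. We also give no bound on the running time of the algorithm in Theorem~\ref{thm:uniform}, and we do not know whether Thue--Morse games reduce to mean-payoff games in polynomial time.

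\end{document}
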